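\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\Kbar}{\overline K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Solving one linear system\\ is as hard as multiplying matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1969, Volker Strassen showed that fast matrix multiplication leads to fast algorithms for linear equations. Since then, it has been open whether a single system can be solved even faster than two matrices can be multiplied. We prove that it cannot. Any real-number algorithm needs $\Omega(n^\omega)$ operations in the worst case, where $\omega$ is the matrix multiplication exponent. This holds even if the algorithm uses randomness, comparisons and roots, the matrix is positive definite, and the residual only has to shrink by one percent. The reason is that the output of any faster algorithm is analytic at almost every singular matrix.
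\end{abstract}

\section{Introduction}

Algorithms for linear equations come in two families. Direct methods, which descend from Gaussian elimination, compute the exact solution at a cost that depends only on the size of the problem. Strassen \cite{strassen69} and Bunch and Hopcroft \cite{bunch} reduced this cost to that of a matrix product, which is $n^{\omega+o(1)}$ operations for $n\times n$ matrices. The exponent is currently known to satisfy $2\le\omega\le9/4$ \cite{openai}. Iterative methods, such as the Kaczmarz algorithm \cite{kaczmarz} and conjugate gradients, never multiply two matrices. They improve an estimate through many cheap steps, and the classical bounds on the number of steps grow with the condition number of the matrix (e.g., \cite{strohmer}).

Concretely, we are given an invertible $n\times n$ matrix $A$ and a vector $b$, and we look for an estimate $\hat x$ of the solution $x^*=A^{-1}b$. The usual requirement is a small relative residual:
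\begin{align}
\|A\hat x-b\|\le\epsilon\,\|b\|.\label{eq:residual}
\end{align}
The zero vector achieves $\epsilon=1$, so any $\epsilon<1$ represents progress.

A recent line of work has shown that iterative methods also have worst-case guarantees, free of the condition number. Derezi\'nski and Dong \cite{dd} proved that after $O(1/\epsilon)$ iterations, the last iterate of randomized Kaczmarz satisfies
\begin{align}
\E\,\|A\hat x-b\|^2\le\epsilon\,\|A\|_F^2\|x^*\|^2,\label{eq:kaczmarz}
\end{align}
and Schliserman and Koren \cite{sk} extended this rate, up to logarithms, to stochastic gradient descent on smooth convex losses with a common minimizer. Derezi\'nski, Nakatsukasa and Rebrova \cite{dnr} reached backward error $\epsilon$ in $O(n^2\log(n)/\epsilon)$ operations. These results compare the residual with a quantity that can be far larger than $\|b\|$. They leave open whether some algorithm, iterative or not, attains \eqref{eq:residual} on all inputs faster than a direct method.

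This has been unclear even for exact solutions. Computing an inverse, a determinant, or a basis of a kernel is known to be as hard as matrix multiplication \cite{baur,bkl}, and solving a single system is the well-known exception in this theory \cite[Chapter 16]{bcs}. Existing lower bounds either restrict the algorithm to matrix-vector products \cite{braverman,dem,dmmm}, a model that contains neither Kaczmarz nor elimination, or assume that computing the rank is hard \cite{bafna}. Meanwhile, sparse systems can be solved faster than by the known matrix multiplication algorithms \cite{kelner}, and questions about going below $n^\omega$ feature in a recent collection of open problems \cite{simons}.

We show that, in the worst case, direct methods have the optimal exponent.

\begin{theorem}\label{t:intro}
Any algorithm that, given a positive definite $n\times n$ matrix $A$ and a vector $b$, attains \eqref{eq:residual} with $\epsilon=0.99$ and with probability at least $0.01$ must perform $\Omega(n^\omega)$ operations in the worst case.
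\end{theorem}

The theorem is unconditional, and holds whatever the value of $\omega$ turns out to be. An operation may be any semialgebraic function of two real numbers, which includes arithmetic, comparisons and roots. The same bound applies to testing positive definiteness, estimating the condition number, and least squares regression. It also implies that nested dissection has the optimal exponent on two-dimensional grids. The closest earlier result is a theorem of Andrews \cite{andrews} on multiples of the determinant, and we explain below what we take from it.

The hard instances in Theorem \ref{t:intro} are extremely ill-conditioned, so it does not exclude running times such as $n^2\log\kappa$, where $\kappa$ is the condition number. For methods that apply a fixed rational function of $A$ to $b$, we prove the $\Omega(n^\omega)$ bound already at $\kappa=4n^2$ (Theorem \ref{t:filter}).

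Section \ref{s:background} formulates the problem and describes the obstacles. Section \ref{s:proof} contains the main result, its consequences and its proof, and Section \ref{s:conclusions} discusses what remains open.

\section{Lower bounds for linear systems: The obstacles}
\label{s:background}

This section fixes the model of computation and explains how far the known techniques go. The two propositions quoted here are for context, and our proofs do not rely on them.

\paragraph{What is an algorithm?}
A set is \emph{semialgebraic} if it is a finite union of sets, each defined by finitely many polynomial equations and strict inequalities. A function is semialgebraic if its graph is. Examples include $u+v$, $uv$, $u/v$ (with $u/0:=0$), $\sqrt{|u|}$, $\max(u,v)$, and rounding to any finite set of machine numbers.

\begin{definition}\label{d:algorithm}
A deterministic algorithm is a finite rooted tree. Each inner node performs one step. It forms two affine combinations $u,v$, with fixed real coefficients, of the inputs and the values computed at its ancestors. It then computes $\gamma(u,v)$, where $\gamma:\R^2\to\R$ is a semialgebraic function attached to the node, and moves to one of three children according to the sign of the result. Each leaf outputs a list of affine combinations of the same kind. The number of steps of the algorithm is the depth of the tree.

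A randomized algorithm with $T$ steps draws a seed from an arbitrary distribution, and runs a deterministic algorithm with at most $T$ steps that depends on the seed. Its output is assumed to be jointly measurable in the seed and the input.
\end{definition}

The model is deliberately generous. It allows a different algorithm for each $n$ and does not charge for linear operations. It covers elimination with pivoting, QR and Cholesky factorizations, Krylov methods, sketching, and Kaczmarz with importance sampling.

\paragraph{Background and problem formulation.}
In this model, guarantee \eqref{eq:kaczmarz} costs $O(n^2+n/\epsilon)$ steps. However, it is satisfied by $\hat x=0$ as soon as $\|b\|^2\le\epsilon\|A\|_F^2\|x^*\|^2$, which happens when $b$ has a sizable component along a very small singular direction. This leads to the following question.

\begin{question}\label{q:main}
Are there constants $\epsilon<1$ and $\tau<\omega$ such that \eqref{eq:residual} can be attained for every invertible $A$ and every $b$ in $O(n^\tau)$ steps?
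\end{question}

Lower bounds in terms of $\omega$ go through trilinear forms. Multiplication of $m\times m$ matrices is encoded by $\tr(XYZ)=\sum_{i,j,l}X_{ij}Y_{jl}Z_{li}$. The \emph{rank} of a trilinear form in $(X,Y,Z)$ is the least number of products $\ell_1(X)\ell_2(Y)\ell_3(Z)$ of linear forms that sum to it. If $\tr(XYZ)$ is a limit of forms of rank at most $R$, then $R\ge m^\omega$ (Lemma \ref{l:bini}).

\paragraph{Why the classical reduction fails.}
The standard way to extract a trilinear form from an algorithm is to expand its output in a Taylor series.

\begin{proposition}[\cite{strassen73,baur}]\label{p:det}
Any arithmetic circuit for the $n\times n$ determinant has size $\Omega(n^\omega)$.
\end{proposition}

The reason is that the cubic term of $\log\det(I+N)$ is $\frac13\tr(N^3)$, which contains $\tr(XYZ)$. For a linear system, the term of order $j$ in $(I+N)^{-1}b$ is $(-N)^jb$, and it takes only $j$ matrix-vector products. Thus, a few derivatives of the solution at an invertible matrix reveal nothing hard.

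\paragraph{Initial result via multiples of the determinant.}
In work on polynomial identity testing, Andrews \cite{andrews}, building on Andrews and Forbes \cite{af}, strengthened Proposition \ref{p:det}. The following is a special case of his result.

\begin{proposition}[\cite{andrews}]\label{p:andrews}
In characteristic zero, any division-free circuit computing a nonzero multiple of the $n\times n$ determinant uses $\Omega(n^\omega)$ multiplications.
\end{proposition}

The proof degenerates the polynomial to a product of leading principal minors, and finds $\tr(XYZ)$ in the expansion of that product. Our starting observation, which we have not seen recorded, is that this bears on Question \ref{q:main}. Take a circuit that computes $A^{-1}b$ using $+,-,\times,/$, and store each value as a numerator and a denominator, without cancelling. The size grows by a constant factor, and the final denominator is a nonzero multiple of $\det A$. So such a circuit has size $\Omega(n^\omega)$.

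\paragraph{Beyond rational operations.}
This argument stops at the first square root, for instance when a vector is normalized. One can return to polynomials by multiplying together all conjugates, but $j$ square roots may produce $2^j$ of them. Nor is it enough to degenerate a single algebraic function that vanishes on singular matrices. The smallest eigenvalue is such a function, and it degenerates to the last pivot of Gaussian elimination, whose Taylor terms are again cheap. We keep the degeneration idea of \cite{af,andrews}, but apply it to all the intermediate values of the computation. The new ingredient is Lemma \ref{l:skip}, which says that an algorithm cannot reach the last pivot while skipping one of the earlier ones.

\section{Main result and the proof}
\label{s:proof}

We first state a structural theorem about all fast algorithms, whatever they compute. We then derive the lower bounds from it, and finally give its proof.

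\paragraph{Notation.}
Let $\Sn$ be the space of real symmetric $n\times n$ matrices, let $e_n$ be the last standard basis vector, and let $\|x\|_A^2=x^\top Ax$. Polynomials in $A$ are polynomials in the entries $a_{ij}$, $i\le j$, with complex coefficients. The exponent $\omega$ is the same over $\R$ and $\C$ \cite[Chapter 15]{bcs}. Throughout, $n\ge3$ and
\[
T_n:=\tfrac1{12}\lfloor n/3\rfloor^\omega.
\]
The standard facts that we use are collected in Appendix \ref{a:prelim}.

\begin{theorem}\label{t:main}
Let $f:\Sn\to\R^p$ be computed by a deterministic algorithm with fewer than $T_n$ steps. Then there is a polynomial $q$, not divisible by $\det A$, such that $f$ is real analytic on $\{A\in\Sn:q(A)\ne0\}$. In particular, for almost every $G\in\R^{n\times(n-1)}$, the function $f$ is analytic in a neighborhood of the singular matrix $GG^\top$.
\end{theorem}

\subsection{Implications for linear system solvers}

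The solution of a linear system blows up near a singular matrix, and by Theorem \ref{t:main} a fast algorithm cannot follow it. This gives Theorem \ref{t:intro} in a stronger form, in which one small eigenvalue suffices.

\begin{corollary}\label{c:solve}
Fix $\epsilon\in(0,1)$ and $\rho>0$, and let $b=e_n$. Suppose that, for every positive definite $A$ whose $n-1$ largest eigenvalues lie in $[1/2,2]$, a randomized algorithm returns with probability at least $\rho$ a vector $\hat x$ satisfying at least one of
\[
\|A\hat x-b\|\le\epsilon\|b\|,\qquad\|\hat x-x^*\|\le\epsilon\|x^*\|,\qquad\|\hat x-x^*\|_A\le\epsilon\|x^*\|_A.
\]
Then the algorithm has at least $T_n$ steps.
\end{corollary}

\begin{proof}
Suppose it has fewer. Draw $G$ uniformly from a ball around the matrix formed by the first $n-1$ columns of $I$. Take the ball so small that $GG^\top$ has $n-1$ eigenvalues in $[1/2,3/2]$ and a unit null vector $z$ with $|z_n|>\epsilon$. For $0<\delta\le1/2$, the matrix $A_\delta=GG^\top+\delta I$ is an admissible input.

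Fix the seed. By Theorem \ref{t:main}, for almost every $G$ the output $\hat x$ on input $A_\delta$ stays bounded as $\delta\to0$. Hence
\[
\|A_\delta\hat x-b\|\ge|z^\top(A_\delta\hat x-b)|\ge|z_n|-\delta\|\hat x\|>\epsilon
\]
for all small $\delta$. Also $\|x^*\|\ge|z_n|/\delta$ and $\|x^*\|_{A_\delta}^2\ge z_n^2/\delta$, so the other two relative errors tend to $1$. By dominated convergence, first over $G$ and then over the seed, the probability of success tends to $0$ as $\delta\to0$. It is therefore below $\rho$ on some admissible input.
\end{proof}

This answers Question \ref{q:main} in the negative. Together with \cite{strassen69,bunch}, it shows that the worst-case complexity of \eqref{eq:residual} is $n^{\omega+o(1)}$ for every $\epsilon\in[0,1)$. Since $\rho$ is arbitrary, the $\Omega(n^\omega)$ bound extends to expected running time at constant success probability, by truncation. Several related tasks are just as hard.

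\begin{corollary}\label{c:decide}
Fix $\rho>0$. A randomized algorithm needs at least $T_n$ steps to do any of the following with probability at least $1/2+\rho$ on every input:
\begin{enumerate}
\item decide whether $A\in\Sn$ is singular;
\item decide whether an invertible $A\in\Sn$ is positive definite;
\item estimate the condition number of a positive definite $A$ within a factor that depends only on $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the same $A_\delta$, and suppose that there are fewer than $T_n$ steps. For each seed and almost every $G$, an output in $\{0,1\}$ is constant near $A_0=GG^\top$. So the probabilities of answering $1$ on $A_\delta$ and on $A_{-\delta}$ both converge to that on $A_0$, which rules out the first two tasks. In the third task, the estimate stays bounded while the condition number diverges.
\end{proof}

For exact solutions, there is no need for ill-conditioned inputs. The next statement, proved at the end of Section \ref{s:main-proof}, applies to Gaussian systems and to small random perturbations of the identity.

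\begin{corollary}\label{c:average}
Let $(M,b)\in\R^{n\times n}\times\R^n$ have any distribution with a density. A randomized algorithm that returns $M^{-1}b$ with positive probability has at least $T_n$ steps.
\end{corollary}

These bounds carry over to other problems. A least squares solver with any multiplicative guarantee on the residual solves square systems exactly. So the $n^\omega$ term in the cost of sketching algorithms with $n$ unknowns \cite{cw,cddr} is necessary. Next, consider a square system with two unknowns at each node of an $n\times n$ grid, in which each equation involves at most two adjacent nodes. One such system is
\[
y_{ij}=y_{i+1,j}\quad(i<n),\qquad s_{ij}=s_{i,j-1}+a_{ij}y_{ij},\qquad s_{in}=b_i,
\]
where $s_{i0}:=0$. It is equivalent to $Ax=b$ with $y_{ij}=x_j$. Hence, solving grid systems with $\nu=2n^2$ unknowns exactly takes $\Omega(\nu^{\omega/2})$ steps, which is the exponent of nested dissection with fast matrix multiplication \cite{lrt}.

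Finally, many solvers return $r(A)b$ for a rational function $r$ that is chosen in advance. Examples are gradient descent and momentum methods with preset parameters, Chebyshev iteration, ridge regularization, and repeated squaring. No way of evaluating their output beats matrix multiplication, even at moderate condition numbers. We prove this in Appendix \ref{a:filter}.

\begin{theorem}\label{t:filter}
Let $n\ge4$ and $\kappa=4n^2$. Let $r$ be a real rational function with $|1-sr(s)|\le1/2$ for $s\in[1/\kappa,1]$. A deterministic algorithm that computes $r(A)b$ for all $b$ and all $A\in\Sn$ with spectrum in $[1/\kappa,1]$ has at least $\frac1{12}\lfloor n/4\rfloor^\omega$ steps.
\end{theorem}

\subsection{Proof of the main result}
\label{s:main-proof}

The idea is easiest to see on Gaussian elimination. Consider the matrix
\begin{align}
A=\sum_{j=1}^nd_jw_jw_j^\top=WDW^\top,\qquad1\gg d_1\gg d_2\gg\dots\gg d_n>0,\label{eq:graded}
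\end{align}
where $W$ has generic columns $w_j$ and $D=\diag(d_1,\dots,d_n)$. The solution has size about $1/d_n$. The first pivot $a_{11}$ has size $d_1$, the second pivot $a_{22}-a_{12}^2/a_{11}$ has size $d_2$, and so on. Thus, elimination passes through every scale on its way to $d_n$. The product of its pivots is the determinant, whose cubic Taylor term contains a matrix product. We will show that every algorithm that reaches $1/d_n$ passes through every scale, and that this always costs a matrix product.

We begin by replacing algorithms with algebraic objects. Let $K=\C(a_{ij}:i\le j)$ be the field of rational functions of a symmetric matrix, and let $\Kbar$ be its algebraic closure.

\begin{definition}
A chain of length $T$ is a sequence $g_1,\dots,g_T\in\Kbar$, together with elements $u_t,v_t$ in the $\C$-linear span of $1$, the $a_{ij}$, and $g_1,\dots,g_{t-1}$, such that each $g_t$ is algebraic over $\C(u_t,v_t)$. The chain computes every element of the $\C$-linear span of $1$, the $a_{ij}$, and $g_1,\dots,g_T$. We write $C(g)\le T$ if $g$ is computed by a chain of length at most $T$.
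\end{definition}

The next lemma is proved in Appendix \ref{a:chains}.

\begin{lemma}[Algorithms are chains]\label{l:chains}
Let $f:\Sn\to\R$ be computed by a deterministic algorithm with $T$ steps. Then $\Sn$ is covered, up to a null set, by finitely many open sets, on each of which $f$ is a root of the minimal polynomial over $K$ of some $g$ with $C(g)\le T$. Moreover, if $f$ agrees with some $\psi\in K$ on a set of positive measure, then $C(\psi)\le T$.
\end{lemma}

To make \eqref{eq:graded} precise, we treat the scales as infinitesimals. Let the entries $w_{ij}$ of $W$ be indeterminates, and let $F_0$ be the algebraic closure of $\C(W)$. For $k=1,\dots,n$, let $F_k$ be the field of Puiseux series in $d_k$ over $F_{k-1}$, that is, of Laurent series in some root $d_k^{1/e}$. Each $F_k$ is algebraically closed (Lemma \ref{l:algebra}). Every complex symmetric matrix has the form $WDW^\top$, so the entries of $WDW^\top$ on and above the diagonal are algebraically independent. We may therefore identify $A$ with $WDW^\top$, and regard $K\subset\Kbar$ as subfields of $F_n$.

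An element of $F_n$ is a formal sum $h=\sum_\mu c_\mu d_1^{\mu_1}\cdots d_n^{\mu_n}$, with $\mu\in\Q^n$ and $c_\mu\in F_0$. We order the exponents $\mu$ by comparing $\mu_n$ first, then $\mu_{n-1}$, and so on. For $h\ne0$, let $\lambda(h)\in\Q^n$ be the smallest exponent with $c_\mu\ne0$. It records the size of $h$, and it is a valuation on $F_n$.

Given a chain, call scale $k$ \emph{active} if $\lambda_k(h)\ne0$ for some $t$ and some nonzero $h\in\C[u_t,v_t]$.

\begin{lemma}[No scale can be skipped]\label{l:skip}
If some scale $k\in\{1,\dots,n\}$ is not active for a chain, then $\lambda_n(g)\ge0$ for every nonzero $g$ computed by the chain.
\end{lemma}

\begin{proof}
We show that the computation treats the terms $k,\dots,n$ of \eqref{eq:graded} symmetrically, as one small perturbation. Let $F'\subset F_{k-1}$ be the algebraic closure of the field generated over $\C$ by $d_j$ and the entries of $w_j$, for $j<k$. The entries of $w_k,\dots,w_n$ are algebraically independent over $F'$. Let $\mathcal R\subset F_n$ be the set of formal power series in $d_k,\dots,d_n$ such that
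\begin{itemize}
\item the coefficients lie in the polynomial ring $F'[w_k,\dots,w_n]$;
\item the constant term lies in $F'$;
\item the series is invariant under permutations of the pairs $(d_k,w_k),\dots,(d_n,w_n)$.
\end{itemize}
This is a ring that contains $F'$ and all the $a_{ij}$, and it is closed under convergence of formal power series. By the geometric series, an element with nonzero constant term is invertible in $\mathcal R$.

Consider a nonzero $h\in\mathcal R$. The set of exponents $(\mu_k,\dots,\mu_n)$ that occur in $h$ is invariant under permutations, so its smallest element is non-increasing:
\[
\lambda_k(h)\ge\lambda_{k+1}(h)\ge\dots\ge\lambda_n(h)\ge0.
\]
If $\lambda_k(h)=0$, then all these numbers vanish, which means that $h$ has a nonzero constant term. We have shown that
\begin{align}
h\in\mathcal R\setminus\{0\}\ \text{ and }\ \lambda_k(h)=0\quad\Longrightarrow\quad h\text{ is invertible in }\mathcal R.\label{eq:unit}
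\end{align}

We now prove by induction that $g_t\in\mathcal R$. If this holds for $g_1,\dots,g_{t-1}$, then $\C[u_t,v_t]\subset\mathcal R$. Since scale $k$ is not active, \eqref{eq:unit} shows that the whole field $\C(u_t,v_t)$ lies in $\mathcal R$. Let $P$ be the monic minimal polynomial of $g_t$ over this field. Its discriminant is a nonzero element of the field, so it is invertible in $\mathcal R$. Hence, if we replace each coefficient of $P$ by its constant term, we get a polynomial with $\deg P$ distinct roots in $F'$. By Hensel's lemma (Lemma \ref{l:algebra}), these lift to $\deg P$ distinct roots of $P$ in $\mathcal R$. There are no other roots in the field $F_n$, so $g_t\in\mathcal R$.

Thus, everything computed by the chain lies in $\mathcal R$, where $\lambda_n\ge0$.
\end{proof}

The second half of the argument is the following bound, which we prove in Section \ref{s:taylor}.

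\begin{lemma}[Cost of using every scale]\label{l:cost}
If all $n$ scales are active for a chain of length $T$, then $T\ge T_n$.
\end{lemma}

Together, the two lemmas show that short chains have no pole along the singular matrices.

\begin{lemma}[No poles]\label{l:poles}
If $C(g)\le T<T_n$, then the coefficients of the monic minimal polynomial of $g$ over $K$ have a common denominator that is not divisible by $\det A$.
\end{lemma}

\begin{proof}
We may assume $g\ne0$. An automorphism of $\Kbar$ over $K$ maps chains to chains, so every conjugate of $g$ is computed by a chain of length at most $T$. By Lemma \ref{l:cost}, each of these chains has an inactive scale. By Lemma \ref{l:skip}, no conjugate contains a negative power of $d_n$. The same is then true of their elementary symmetric functions, which are the coefficients up to sign.

Write a nonzero coefficient as $p/q$ in lowest terms, and suppose that $\det A$ divides $q$. Then $q(WDW^\top)$ is divisible by $d_n$. Since $\det A$ does not divide $p$, Lemma \ref{l:det} shows that $p(WDW^\top)$ does not vanish at $d_n=0$. So $\lambda_n(p/q)<0$, a contradiction. As $\det A$ is irreducible, it does not divide the product of the denominators either.
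\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $h:\Sn\to\R$ be any function computed in fewer than $T_n$ steps. On each open set from Lemma \ref{l:chains}, it is a root of a monic polynomial to which Lemma \ref{l:poles} applies. The roots of a monic polynomial are bounded in terms of its coefficients. Multiplying the finitely many denominators, we get a polynomial $q_h$, not divisible by $\det A$, such that
\begin{align}
h\text{ is essentially bounded near every }A_0\text{ with }q_h(A_0)\ne0.\label{eq:bounded}
\end{align}

Now consider a node of the algorithm for $f$, with operation $\gamma$ and arguments $u,v$. We regard $u$ and $v$ as functions on all of $\Sn$, by performing the operations on the path to this node regardless of the signs. By Lemma \ref{l:cells}, $\R^2$ splits into finitely many semialgebraic analytic submanifolds, on each of which $\gamma$ is analytic and has constant sign. Choose a finite set $\mathcal P$ of real polynomials in two variables whose signs determine the piece. For $p\in\mathcal P$, the function $h=1/p(u,v)$, with $1/0:=0$, is computed in fewer than $T_n$ steps, by putting $1/p$ in place of $\gamma$. Let $q$ be the product of the polynomials $q_h$ over all nodes and all $p$. It is not divisible by $\det A$.

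Fix $A_0$ with $q(A_0)\ne0$. We show by induction on the depth that the value at each node is analytic and has constant sign near $A_0$. By induction, the arguments $u,v$ are analytic near $A_0$, and so is each $p(u,v)$. If $p(u,v)$ vanished at $A_0$ without vanishing identically nearby, then its reciprocal would violate \eqref{eq:bounded}. So each $p(u,v)$ has constant sign near $A_0$. Thus $(u,v)$ stays in a single piece, which completes the induction.

All inputs near $A_0$ therefore reach the same leaf, and $f$ is analytic there. Finally, $q(GG^\top)$ is a nonzero polynomial in $G$ by Lemma \ref{l:det}, so it is nonzero for almost every real $G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:average}]
For some seed, the algorithm is exact on a semialgebraic set of positive measure. This set contains a neighborhood of a pair $(M_0,b_0)$ with $M_0$ invertible and $b_0\ne0$. Choose an invertible $A_0\in\Sn$ with $A_0M_0^{-1}b_0=e_n$, for example a multiple of a reflection. Given $A\in\Sn$, run the algorithm on $(M_0A_0^{-1}A,\,b_0)$. This linear substitution adds no steps. For $A$ near $A_0$, the output is $A^{-1}e_n$. Its last entry is a rational function with denominator $\det A$ in lowest terms, so Lemmas \ref{l:chains} and \ref{l:poles} give the claim.
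\end{proof}

\subsection{Extracting a matrix product via Taylor expansion}
\label{s:taylor}

We now prove Lemma \ref{l:cost}, working with truncated Taylor series. Let $F\supset\Kbar$ be a field, and let $X,Y,Z$ be $m\times m$ matrices of variables. Let $\mathcal J$ be the polynomial ring $F[X,Y,Z]$ modulo all products of two variables from the same matrix, including squares. An element $\xi\in\mathcal J$ has a constant term, linear parts $\xi_X,\xi_Y,\xi_Z$, bilinear parts $\xi_{XY},\xi_{YZ},\xi_{XZ}$, and a trilinear part $\xi_{XYZ}$. A product of four elements without constant term is zero. In particular, $\log\xi$ is a polynomial in $\xi$ when the constant term is $1$.

An \emph{expansion} is a ring homomorphism $\phi:F\to\mathcal J$ that fixes $\C$, such that $\phi(h)$ has constant term $h$. If $\partial_1,\dots,\partial_p$ are commuting $\C$-linear derivations of $F$, and $\eta_1,\dots,\eta_p\in\mathcal J$ have no constant term, then by the Leibniz rule an expansion is given by Taylor's formula
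\begin{align}
\phi(h)=\sum_{\alpha}\frac{\eta^\alpha}{\alpha!}\,\partial^\alpha h,\label{eq:taylor}
\end{align}
where $\alpha$ runs over multi-indices. The following lemma adapts the arguments of \cite{strassen73,baur} to chains.

\begin{lemma}[Third-order bound]\label{l:third}
Fix a chain of length $T$, and an expansion $\phi$ such that each $\phi(a_{ij})$ has only constant and linear parts. There is an $F$-linear subspace $\mathcal B\subset\mathcal J$ such that:
\begin{enumerate}
\item $\mathcal B$ contains $\phi(g)$ for every $g$ computed by the chain;
\item $\mathcal B$ contains the algebra $\mathcal A_t=F[\phi(u_t),\phi(v_t)]$ for every $t$;
\item for every $\xi\in\mathcal B$, the form $\xi_{XYZ}$ has rank at most $12T$ over $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Q_{XY}$ be the $F$-span of the $4T$ products $\xi_X\xi'_Y$, where $\xi,\xi'\in\{\phi(u_t),\phi(v_t)\}$ for a common $t$. Define $\mathcal Q_{YZ}$ and $\mathcal Q_{XZ}$ in the same way. Let $\mathcal T$ be the space of trilinear forms obtained by multiplying each of these $12T$ products by a linear form in the remaining matrix, and summing. Every form in $\mathcal T$ has rank at most $12T$. Set
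\[
\mathcal B=\{\xi:\ \xi_{XY}\in\mathcal Q_{XY},\ \xi_{YZ}\in\mathcal Q_{YZ},\ \xi_{XZ}\in\mathcal Q_{XZ},\ \xi_{XYZ}\in\mathcal T\}.
\]
It contains $1$ and the $\phi(a_{ij})$. Suppose that it contains $\phi(g_1),\dots,\phi(g_{t-1})$. Then it contains $\bar u=\phi(u_t)-u_t$ and $\bar v=\phi(v_t)-v_t$, which have no constant term. The algebra $\mathcal A_t$ is spanned by the monomials of degree at most three in $\bar u,\bar v$.

For a monomial of degree two, each bilinear part is a sum of the listed products. Its trilinear part is a sum of bilinear parts of $\bar u$ or $\bar v$ multiplied by linear forms, so it lies in $\mathcal T$. A monomial of degree three has only a trilinear part, which is a sum of listed products multiplied by linear forms. Hence $\mathcal A_t\subset\mathcal B$.

To complete the induction, we check that $\phi(g_t)\in\mathcal A_t$. An element of $\mathcal A_t$ with nonzero constant term is invertible in $\mathcal A_t$, so $\phi$ maps $\C(u_t,v_t)$ into $\mathcal A_t$. Apply $\phi$ to the coefficients of the minimal polynomial of $g_t$ over this field. Since $g_t$ is a simple root of the minimal polynomial, Hensel's lemma shows that the new polynomial has exactly one root with constant term $g_t$, both in $\mathcal A_t$ and in $\mathcal J$. That root is $\phi(g_t)$.
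\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cost}]
We perturb $A$ linearly, in such a way that the scales $d_j$ are multiplied by the pivots of a matrix $I+N$ while $W$ barely moves. Let $m=\lfloor n/3\rfloor$ and $F=F_n$. Let $N$ be the matrix
\[
\begin{pmatrix}0&X&Z^\top\\X^\top&0&Y\\Z&Y^\top&0\end{pmatrix},
\]
padded with zero rows and columns at the end to size $n\times n$. The leading principal minors of $I+N$ have constant term $1$. So we can factor $I+N=L\Pi L^\top$ over $\mathcal J$, with $L$ unit lower triangular and $\Pi=\diag(\pi_1,\dots,\pi_n)$. Both $L$ and $\Pi$ have rational coefficients and constant term $I$.

\emph{The pivots.} If $N_j$ is the leading $j\times j$ block of $N$, then
\[
\log\pi_1+\dots+\log\pi_j=\log\det(I+N_j)=\tr N_j-\tfrac12\tr N_j^2+\tfrac13\tr N_j^3.
\]
The monomial $X_{ii'}Y_{i'l}Z_{li}$ appears six times in $\tr N_j^3$ if $j\ge2m+l$, and otherwise it does not appear. Therefore, for every $\lambda\in\Q^n$,
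\begin{align}
\Big(\sum_{j=1}^n\lambda_j\log\pi_j\Big)_{XYZ}=2\sum_{i,i',l=1}^m\lambda_{2m+l}\,X_{ii'}Y_{i'l}Z_{li}.\label{eq:pivots}
\end{align}

\emph{The expansion.} The derivations $\partial/\partial w_{ij}$ extend uniquely to commuting derivations of $F_0$, and they act on $F_n$ through the coefficients $c_\mu$. The derivation $\theta_j=d_j\,\partial/\partial d_j$ multiplies $c_\mu$ by $\mu_j$. All of these commute. Define $\phi$ by \eqref{eq:taylor}, using the increment $\log\pi_j$ for $\theta_j$, and using for $\partial/\partial w_{ij}$ the $(i,j)$ entry of
\[
H=W\big(D^{1/2}LD^{-1/2}-I\big).
\]
Then $\phi(W)=WD^{1/2}LD^{-1/2}$ and $\phi(D)=D\Pi$. It follows that
\[
\phi(A)=WD^{1/2}L\,\Pi\,L^\top D^{1/2}W^\top=WD^{1/2}(I+N)D^{1/2}W^\top.
\]
This has only constant and linear parts, so Lemma \ref{l:third} applies.

\emph{The limit.} Let $\mathcal O=\{h:\lambda(h)\ge0\}\cup\{0\}$ be the valuation ring of $F_n$, and let $\mathfrak m=\{h:\lambda(h)>0\}\cup\{0\}$ be its maximal ideal. For elements of $\mathcal J$ with coefficients in $\mathcal O$, write $\equiv$ for coefficientwise congruence modulo $\mathfrak m$. The nonzero entries of $D^{1/2}LD^{-1/2}-I$ are $(d_i/d_j)^{1/2}L_{ij}$ with $i>j$, and $(d_i/d_j)^{1/2}\in\mathfrak m$. Hence $H\equiv0$.

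Take any nonzero $h\in F_n$. None of the derivations creates new exponents, so every iterated derivative of $h$, divided by $h$, lies in $\mathcal O$. Comparing leading terms also gives $\theta^\alpha h/h\equiv\lambda(h)^\alpha$. Divide \eqref{eq:taylor} by $h$. The terms that contain an entry of $H$ vanish modulo $\mathfrak m$, and the remaining terms sum to $\exp(\sum_j\lambda_j(h)\log\pi_j)$. Thus
\begin{align}
\log\frac{\phi(h)}h\equiv\sum_{j=1}^n\lambda_j(h)\log\pi_j.\label{eq:limit}
\end{align}

\emph{The matrix product.} Since all scales are active, for each $k$ there is a nonzero $h_k$ in some $\C[u_t,v_t]$ with $\lambda_k(h_k)\ne0$. Choose rational numbers $c_k$ such that $\lambda=\sum_kc_k\lambda(h_k)$ has no zero coordinate. This only requires avoiding $n$ hyperplanes. Each $\log(\phi(h_k)/h_k)$ lies in one of the algebras $\mathcal A_t$, so
\[
\xi=\sum_kc_k\log\frac{\phi(h_k)}{h_k}\in\mathcal B.
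\]
The form $\xi_{XYZ}$ has rank at most $12T$. By \eqref{eq:pivots} and \eqref{eq:limit}, after dividing each variable $Z_{li}$ by $2\lambda_{2m+l}$ it becomes a form $\tau$ of the same rank with $\tau\equiv\tr(XYZ)$.

Let $p$ be a complex polynomial in the coefficients of a trilinear form that vanishes on all complex forms of rank at most $12T$. Then $p$ vanishes identically on a sum of $12T$ products with indeterminate coefficients, so $p(\tau)=0$. The value of $p$ at $\tr(XYZ)$ therefore lies in $\C\cap\mathfrak m=\{0\}$. Lemma \ref{l:bini} now gives $12T\ge m^\omega$.
\end{proof}

\section{Conclusions}
\label{s:conclusions}

We showed that, over the real numbers, the worst-case complexity of solving one linear system is $n^{\omega+o(1)}$, both for exact solutions and for any nontrivial relative accuracy. We close with two questions about the meaning of this result.

\paragraph{What does it say about iterative methods?}
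The guarantees of \cite{dd,dnr} avoid both the condition number and matrix multiplication by changing how the error is normalized. Our result shows that this change is necessary unless $\omega=2$. For the relative residual or the forward error, any combination of sampling, momentum, preconditioning and sketching must either pay for a matrix product or let its running time depend on the numerical values in the input.

\paragraph{What remains open?}
We have not determined the complexity of approximately solving systems with polynomially bounded condition number, outside of the class in Theorem \ref{t:filter}. Definition \ref{d:algorithm} is too generous for that purpose: once the range of the entries, the condition number and the accuracy are fixed, an algorithm may round its input and look up the answer in $O(n^2)$ steps. It would be very interesting to prove such a bound for ordinary arithmetic. Our results also make no claim about bit complexity, or about machines with an unrestricted floor function or transcendental operations.

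\appendix

\section{From algorithms to chains}

\subsection{Preliminaries}
\label{a:prelim}

We use four standard results. The first is Bini's theorem \cite{bini}, combined with the description of border rank by polynomial equations \cite[Chapters 15 and 20]{bcs}.

\begin{lemma}[Border rank]\label{l:bini}
Let $X,Y,Z$ be $m\times m$ matrices of variables. Suppose that every polynomial vanishing on all complex trilinear forms of rank at most $R$ also vanishes at $\tr(XYZ)$. Then $R\ge m^\omega$.
\end{lemma}

\begin{lemma}[Puiseux and Hensel; see {\cite[Chapters 7 and 13]{eisenbud}}]\label{l:algebra}
\leavevmode
\begin{enumerate}
\item The Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.
\item Let $\mathcal A$ be a local ring, complete and separated for a filtration by ideals $\mathfrak a_1\supset\mathfrak a_2\supset\cdots$, where $\mathfrak a_1$ is the maximal ideal and $\mathfrak a_i\mathfrak a_j\subset\mathfrak a_{i+j}$. For $P\in\mathcal A[s]$, every simple root of $P$ modulo $\mathfrak a_1$ lifts to a unique root of $P$ in $\mathcal A$.
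\end{enumerate}
\end{lemma}

The lift in the second part is the limit of Newton's iteration. We apply it to $\mathcal R$, $\mathcal A_t$ and $\mathcal J$, with $\mathfrak a_i$ consisting of the elements that have no terms of total degree below $i$.

\begin{lemma}[Symmetric determinant]\label{l:det}
The determinant of a symmetric matrix of variables is irreducible over $\C$. It divides a polynomial $q$ if and only if $q(GG^\top)$ is the zero polynomial in the entries of an $n\times(n-1)$ matrix $G$.
\end{lemma}

The first claim is classical. The second follows from the Nullstellensatz, because the complex matrices $GG^\top$ are exactly the singular complex symmetric matrices.

\begin{lemma}[Analytic decomposition; see {\cite[Chapters 2, 8 and 9]{bcr}}]\label{l:cells}
Given finitely many semialgebraic functions on $\R^p$, there is a partition of $\R^p$ into finitely many connected semialgebraic analytic submanifolds, on each of which all the functions are analytic and have constant sign.
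\end{lemma}

In particular, a semialgebraic set of positive measure has nonempty interior.

\subsection{Proof of Lemma \ref{l:chains}}
\label{a:chains}

As in the proof of Theorem \ref{t:main}, regard the value at each node as a function on all of $\Sn$. These functions are semialgebraic, being compositions of semialgebraic functions. Apply Lemma \ref{l:cells} to them. The open pieces cover $\Sn$ up to a null set. On an open piece $\Omega$, the algorithm follows a single path, and the values $g_t=\gamma_t(u_t,v_t)$ on this path are analytic. Since $\Omega$ is connected, the complex-valued real analytic functions on it form an integral domain, and its field of fractions contains $K$.

We claim that, in this field, $g_t$ is algebraic over $\C(u_t,v_t)$. The graph of $\gamma_t$ is a finite union of sets, each given by polynomial equations and strict inequalities. The triple $(u_t,v_t,g_t)$ lies in one of these sets on a nonempty open subset of $\Omega$. Let $p_1=\dots=p_e=0$ be the equations of that set. By analyticity, $p_i(u_t,v_t,g_t)=0$ on all of $\Omega$. If every $p_i(u_t,v_t,s)$ were the zero polynomial in $s$, then the set would contain a vertical segment, which is impossible in a graph. So one of them is nonzero, which proves the claim.

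The values $g_t$ thus generate an algebraic extension of $K$. Embedding it into $\Kbar$ over $K$ gives a chain of length at most $T$. This chain computes the image $g$ of $f|_\Omega$, which has the same minimal polynomial as $f|_\Omega$.

Finally, suppose that $f=\psi$ on a set of positive measure. Then this holds on a subset of positive measure of some $\Omega$. By analyticity, $f|_\Omega=\psi$ in the field of fractions, so $g=\psi$. \qed

\section{Proof of Theorem \ref{t:filter}}
\label{a:filter}

Let $T$ be the number of steps. The admissible matrices contain an open subset of $\Sn$. So, by Lemma \ref{l:chains}, $C(y^\top r(A)b)\le T$ for all fixed $y,b\in\R^n$. There are two cases.

\paragraph{The function $r$ has a pole $\mu\in\C$.}
The substitution $A\mapsto A+\mu I$ extends to an automorphism of $\Kbar$ that maps chains to chains. Hence $\psi=e_n^\top r(A+\mu I)e_n$ satisfies $C(\psi)\le T$. There is a nonempty open set of $G$ such that $GG^\top$ has rank $n-1$, its null vector has a nonzero last entry, and $\mu+\sigma$ is not a pole of $r$ for any of its nonzero eigenvalues $\sigma$. For such $G$, the spectral theorem gives $|\psi(GG^\top+\delta I)|\to\infty$ as $\delta\to0$. So the denominator of $\psi$ vanishes at these $GG^\top$, and by Lemma \ref{l:det} it is divisible by $\det A$. Lemma \ref{l:poles} gives $T\ge T_n$.

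\paragraph{The function $r$ is a polynomial.}
Let $m=\lfloor n/4\rfloor$. The polynomial $1-sr(s)$ has degree $e=\deg r+1$, equals $1$ at $0$, and is bounded by $1/2$ on $[1/\kappa,1]$. By the extremal property of Chebyshev polynomials,
\[
2\le\cosh\Big(e\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\le\cosh\frac{2e}{2n-1}.
\]
So $e\ge0.65(2n-1)$, and hence $\deg r\ge m+2$. Choose $c$ such that $r-c$ has only simple complex roots, and let $\mu_1,\dots,\mu_m,\alpha,\beta$ be distinct roots. With $\Lambda=\diag(\mu_1,\dots,\mu_m)$, define
\[
A_0=\begin{pmatrix}\Lambda&&&\\&\alpha I&&\\&&\beta I&\\&&&\Lambda\end{pmatrix},\qquad
N=\begin{pmatrix}0&X&0&0\\X^\top&0&Y&0\\0&Y^\top&0&Z\\0&0&Z^\top&0\end{pmatrix},
\]
both padded with zeros to size $n\times n$. Let $y$ and $b$ be the indicator vectors of the first and the fourth block, and let $\psi(A)=y^\top r(A)b$.

Formula \eqref{eq:taylor}, with $F=\Kbar$ and the derivations $\partial/\partial a_{ij}$, gives an expansion with $\phi(A)=A+N$. By Lemma \ref{l:third}, the trilinear part of $\psi(A+N)$ has rank at most $12T$ over $\Kbar$. Its coefficients are polynomials in $A$. So every polynomial that vanishes on forms of rank at most $12T$ vanishes on this form identically in $A$, and in particular at $A=A_0$.

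Expanding the powers of $A_0+N$ shows that the trilinear part at $A_0$ is
\[
\sum_{i,j,l,i'}r[\mu_i,\alpha,\beta,\mu_{i'}]\,X_{ij}Y_{jl}Z_{li'},
\]
where the brackets denote a divided difference. Since $r=c$ at all the nodes, this divided difference is zero for $i\ne i'$. For $i=i'$ it equals
\[
\frac{r'(\mu_i)}{(\mu_i-\alpha)(\mu_i-\beta)}\ne0.
\]
After rescaling the rows of $X$, the form becomes $\tr(XYZ)$, and Lemma \ref{l:bini} gives $12T\ge m^\omega$. \qed

\begin{thebibliography}{99}

\bibitem{simons} N. Amsel et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem{andrews} R. Andrews. On matrix multiplication and polynomial identity testing. In \emph{Symposium on Foundations of Computer Science}, 2022.

\bibitem{af} R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals. In \emph{Symposium on Theory of Computing}, 2022.

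\bibitem{bafna} M. Bafna and N. Vyas. Optimal fine-grained hardness of approximation of linear equations. In \emph{International Colloquium on Automata, Languages, and Programming}, 2021.

\bibitem{baur} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22:317--330, 1983.

\bibitem{bini} D. Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17:87--97, 1980.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{bunch} J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Mathematics of Computation}, 28:231--236, 1974.

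\bibitem{bcs} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{bkl} P. B\"urgisser, M. Karpinski, and T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. \emph{Computational Complexity}, 1:131--155, 1991.

\bibitem{cddr} S. Chenakkod, M. Derezi\'nski, X. Dong, and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. In \emph{Symposium on Theory of Computing}, 2024.

\bibitem{cw} K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In \emph{Symposium on Theory of Computing}, 2013.

\bibitem{dd} M. Derezi\'nski and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv preprint, June 2026.

\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

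\bibitem{dmmm} M. Derezi\'nski, M. W. Mahoney, R. A. Meyer, and C. Musco. From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545, 2026.

\bibitem{dnr} M. Derezi\'nski, Y. Nakatsukasa, and E. Rebrova. Towards universal convergence of backward error in linear system solvers. arXiv:2604.16075, 2026.

\bibitem{eisenbud} D. Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{kaczmarz} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bulletin International de l'Acad\'emie Polonaise des Sciences et des Lettres}, 35:355--357, 1937.

\bibitem{kelner} J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

\bibitem{lrt} R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. \emph{SIAM Journal on Numerical Analysis}, 16:346--358, 1979.

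\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{sk} M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

\bibitem{strassen69} V. Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik}, 13:354--356, 1969.

\bibitem{strassen73} V. Strassen. Vermeidung von Divisionen. \emph{Journal f\"ur die reine und angewandte Mathematik}, 264:184--202, 1973.

\bibitem{strohmer} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15:262--278, 2009.

\end{thebibliography}

\end{document}
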